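# ROOT-n CONSISTENCY OF THE NEAREST NEIGHBOUR ENTROPY ESTIMATOR ON THE LINE: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among all densities on the real line with $\int f|\ln f|<\infty$, we determine those for which the Kozachenko–Leonenko entropy estimator is $\sqrt n$-consistent in mean square. The criterion consists of two logarithmic moment conditions and a bound on a modulus of the quantile function. Suppose that the line splits into finitely many intervals on each of which $f$ is either monotone or bounded away from $0$ and $\infty$. Then the criterion reduces to $\int f\ln^2f<\infty$ and Besov smoothness $1/4$ on the intervals of the second kind. For densities of bounded variation, we also show that the tail condition of Tsybakov and van der Meulen is necessary and sufficient for the $\sqrt n$-consistency of their truncated estimator.

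AMS Subject Classification: 62G05, 62G20

Key words: entropy, nearest neighbours, spacings, $\sqrt n$-consistency, converse theorems

## 1. Introduction

Suppose that $X,X_1,\dots,X_n$ are independent real random variables with density $f$, and that we wish to estimate

$$H(f)=-\int f(x)\ln f(x)\,dx. \tag{1.1}$$

Kozachenko and Leonenko (1987) proposed the statistic

$$H_n=\frac1n\sum_{i=1}^n\ln\{2\gamma(n-1)\rho_i\},\qquad \rho_i=\min_{j\ne i}|X_i-X_j|, \tag{1.2}$$

where $\ln\gamma$ is Euler's constant. We call an estimator *$\sqrt n$-consistent* at $f$ if its mean squared error is $O(1/n)$. Earlier work related to this property falls into three groups.

1) *Sufficient conditions.* Tsybakov and van der Meulen (1992) replaced $\rho_i$ by $\min(\rho_i,n^{-1/2})$. They proved $\sqrt n$-consistency for positive, twice differentiable densities that satisfy some integrability conditions and

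$$\int f(x)e^{-bf(x)}dx\le C/b,\qquad b>0. \tag{1.3}$$

Condition (1.3) roughly means exponential tails. Zhao and Lai (2020) treated other truncation levels and heavier tails, assuming a bounded second derivative. El Haje Hussein and Golubev (2009) obtained Gaussian limits for spacing estimators when $f$ may vanish or have unbounded support.

For (1.2) itself, the closest result is the central limit theorem of Delattre and Fournier (2017). On the line, their Corollary 7 requires a Lipschitz density, a moment of order greater than one, and further local and integral conditions. Berrett, Samworth and Yuan (2019) used a growing number of neighbours to obtain efficiency in $\mathbb R^d$, on classes with smoothness above $d/2$ and a moment of order above $d$.

2) *Minimax results.* For compactly supported densities bounded away from zero, the smoothness threshold for the rate $n^{-1/2}$ is $1/4$. It is reached by estimators with special bias corrections (Birgé and Massart (1995), Laurent (1996)). Worst-case rates for densities that may vanish were studied by Jiao, Gao and Han (2018) and Han, Jiao, Weissman and Wu (2020).

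3) *Characterizations.* Devroye and Györfi (2022) proved that, when $H(f)$ is finite, $E|H_n-H(f)|\to0$ if and only if $E\ln(1+|X|)<\infty$. We know of no such characterization for the rate $n^{-1/2}$.

This paper gives one for densities on the line with finite entropy. The main step is Theorem 1, which determines, under two logarithmic moment conditions, when the bias is $O(n^{-1/2})$. Theorem 2 supplies the variance estimate and the necessity of the moment conditions, by standard methods.

The difficulty is the necessity part of Theorem 1. The bias is a difference of two nonnegative terms which may have the same order, so an irregular density might have a small bias by cancellation. We prove an inequality (Lemma 3) that excludes this at all rates up to and including $n^{-1/2}$.

Several ideas are borrowed. The quantile representation of entropy goes back to Vasicek (1976). The passage from weighted to pointwise bounds is in the spirit of the Mercerian theorems of Drasin and Shea (1976). Identity (4.8) is a variant of the ground state representation used for fractional Hardy inequalities (Frank, Lieb and Seiringer (2008)). The use of the Efron–Stein inequality follows Biau and Devroye (2015).

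## 2. The results

Throughout we assume

(A0) $\int f|\ln f|<\infty$.

Let $F$ be the distribution function and $Q$ its left-continuous inverse. Put $g(u)=-\ln f(Q(u))$, so that $H(f)=\int_0^1g$. For $0<s<t<1$ let

$$Y(s,t)=\ln\frac{Q(t)-Q(s)}{t-s},\qquad \bar g(s,t)=\frac1{t-s}\int_s^tg,\qquad G=Y-\bar g .$$

The number $G(s,t)\ge0$ is the Kullback–Leibler divergence of the conditional law of $X$ on $[Q(s),Q(t)]$ from the uniform law on that interval. Thus

$$S(p)=\int_0^{1-p}G(s,s+p)\,ds$$

measures how far $f$ is from being constant on intervals of probability $p$. We set $S(p)=0$ for $p\ge1$. Our conditions are:

(A1) $\int f\ln^2f<\infty$.

(A2) $E\ln^2(1+|X|)<\infty$.

(A3) $S(p)=O(\sqrt p)$ as $p\to0$.

We begin with the bias.

**Theorem 1.** *Assume* (A1) *and* (A2). *Then*

$$E(H_n)-H(f)=O(n^{-1/2})$$

*if and only if* (A3) *holds. The bias is $o(n^{-1/2})$ if and only if $S(p)=o(\sqrt p)$.*

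For the variance, put

$$\sigma^2=\operatorname{Var}\ln f(X)+\chi,\qquad \chi=\frac{\pi^2}6-1+4\int_0^1\ln\frac{2+2y}{2+y}\,\frac{dy}y\approx2.14 .$$

This is the limiting variance found by Delattre and Fournier (2017) under their assumptions.

**Theorem 2.** *Assume* (A0). *Then $\operatorname{Var}H_n=O(1/n)$ if and only if* (A1) *and* (A2) *hold. In that case $n\operatorname{Var}H_n\to\sigma^2$ and $\sqrt n(H_n-EH_n)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.*

Together the two theorems give our main result.

**Corollary.** *Assume* (A0). *Then*

$$E\big(\sqrt n\,[H_n-H(f)]\big)^2=O(1)$$

*if and only if* (A1), (A2) *and* (A3) *hold. Under* (A1) *and* (A2), *each of the relations*

$$nE(H_n-H(f))^2\to\sigma^2,\qquad \sqrt n(H_n-H(f))\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$$

*is equivalent to $S(p)=o(\sqrt p)$.*

No continuity, boundedness or positivity of $f$ is assumed. On a wide class the criterion takes a familiar form.

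**Proposition 1.** *Assume* (A0). *Let $\mathbb R$ be a finite union of intervals on each of which $f$ is either monotone or bounded away from $0$ and $\infty$. Then $H_n$ is $\sqrt n$-consistent if and only if* (A1) *holds and, on each interval $I$ of the second kind,*

$$\iint_{x,y\in I,\ |x-y|\le h}(f(x)-f(y))^2dx\,dy=O(h^{3/2}),\qquad h\to0. \tag{2.1}$$

Condition (2.1) says that $f\in B^{1/4}_{2,\infty}(I)$. So the uncorrected estimator (1.2) reaches the critical smoothness $1/4$, and it fails at every density of this class that lacks it. For piecewise monotone densities, (A1) alone is necessary and sufficient. This covers all Student, gamma and beta densities, and monotone tails of order $|x|^{-1}(\ln|x|)^{-\beta}$ with $\beta>3$.

The next statement identifies (1.3) as the exact price of truncation.

**Proposition 2.** *Let $f$ have bounded variation and satisfy* (A0). *The estimator* (1.2) *with $\rho_i$ replaced by $\min(\rho_i,n^{-1/2})$ is $\sqrt n$-consistent if and only if* (1.3) *holds.*

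This contains the main result of Tsybakov and van der Meulen (1992), whose proof uses a uniform bound on $f''$. Indeed, such a bound gives $|f'|\le C\sqrt f$, and (1.3) gives $\int\sqrt f<\infty$.

Finally, the excess variance $\chi$ cannot be removed without losing some of the densities in the Corollary.

**Proposition 3.** *Suppose that an estimator $T_n$ is efficient, in the sense that*

$$\sqrt n\Big(T_n+\frac1n\sum_i\ln f(X_i)\Big)\to0\quad\text{in probability},$$

*at every positive $C^\infty$ density that equals the standard Gaussian density outside $[0,1]$. Then there is a density satisfying* (A1), (A2) *and $S(p)=o(\sqrt p)$ at which $\sqrt n(T_n-H(f))$ is not bounded in probability.*

Related minimax phenomena for quadratic functionals are due to Efromovich and Low (1996) and Cai and Low (2006). The construction of a single bad density follows the idea of Ritov and Bickel (1990).

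Below, $C$ and $c$ denote positive constants whose values may change.

## 3. Proof of Theorem 1

For $0<\tau<1$ put $u=s+\tau(t-s)$ and

$$\theta(\tau)=\frac{Q(u)-Q(s)}{Q(t)-Q(s)},\qquad k(\tau,\theta)=\tau\ln\frac\tau\theta+(1-\tau)\ln\frac{1-\tau}{1-\theta}.$$

Write $k_\tau(s,t)=k(\tau,\theta(\tau))$. Direct substitution gives

$$G(s,t)=k_\tau(s,t)+\tau G(s,u)+(1-\tau)G(u,t). \tag{3.1}$$

Hence $(t-s)G(s,t)$ increases with the interval. Comparing an interval of length $p'$ with its two end pieces of length $p$, we get

$$pS(p)\le2p'S(p'),\qquad p\le p'\le1/2. \tag{3.2}$$

**Lemma 1.** *Let $q\in\{1,2\}$, $g\in L_q(0,1)$ and $E\ln^q(1+|X|)<\infty$. Extend the functions $s\mapsto Y(s,s+p)$ and $s\mapsto\bar g(s,s+p)$ by zero to $(0,1)$. Their $q$-th absolute powers are uniformly integrable over $0<p<1$, and both functions tend to $g$ in $L_q$ as $p\to0$.*

*Proof.* For $\bar g$ this is standard. Put $v(s)=[\arctan Q(s+p)-\arctan Q(s)]/p$. Then $\int v\le\pi$ and

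$$\bar g(s,s+p)\le Y(s,s+p)\le\ln(1+Q^2(s))+\ln(1+Q^2(s+p))+\ln_+v(s).$$

This gives uniform integrability. By Lebesgue's differentiation theorem $Q'=e^g$ almost everywhere, which gives convergence. ∎

Assume (A1) and (A2) for the rest of this section. Let $\varepsilon(p)$ stand for bounded nonnegative functions on $(0,\infty)$ that are $o(\sqrt p)$ at zero. By Lemma 1, $S$ is bounded. By Lemma 1 and the Cauchy–Schwarz inequality, uniformly in $p'$ and in sets $A$ of measure at most $Cp$,

$$\int_A\big(|g(s)|+|Y(s,s+p')|+G(s,s+p')\big)ds\le\varepsilon(p). \tag{3.3}$$

The negative part of the bias will be expressed through

$$J(s,t)=\int_0^1\Big|\ln\frac{\theta(\tau)}{1-\theta(\tau)}\Big|\,1\{(\tau-\tfrac12)(\theta(\tau)-\tfrac12)<0\}\,d\tau,\qquad R(p)=\int_0^{1-p}J(s,s+p)\,ds,$$

with $R(p)=0$ for $p\ge1$.

**Lemma 2.** $J\le3\sqrt{Gk_{1/2}}\le3G$.

*Proof.* Let $\ell=\ln[\theta(\frac12)/(1-\theta(\frac12))]$, so that $k_{1/2}=\ln\cosh(\ell/2)\le G$. Let $\tau^*$ be the conditional probability of the left half of $[Q(s),Q(t)]$. The integrand in $J$ is at most $|\ell|$, and it vanishes unless $\tau$ lies between $\tau^*$ and $1/2$. By Pinsker's inequality,

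$$J\le|\ell|\,|\tau^*-\tfrac12|\le|\ell|\min(\tfrac12,\sqrt{G/2}).$$

Now use $k_{1/2}\ge\ell^2/10$ for $|\ell|\le2$ and $k_{1/2}\ge|\ell|/5$ for $|\ell|>2$. ∎

**A formula for the bias.** Let $U_1<\dots<U_n$ be the ordered values of $F(X_i)$. Put

$$d_j=U_{j+1}-U_j,\qquad D_j=Q(U_{j+1})-Q(U_j),\qquad Y_j=\ln(D_j/d_j).$$

Let $H_n^0$ be the statistic (1.2) computed from the $U_i$. Then $H_n=H_n^0+n^{-1}\sum_iZ_i$, where $Z_1=Y_1$, $Z_n=Y_{n-1}$, and otherwise

$$Z_i=\ln\min(D_{i-1},D_i)-\ln\min(d_{i-1},d_i).$$

The Dirichlet law of uniform spacings gives $EH_n^0=\ln(n-1)-\Psi(n+1)+2n^{-1}\ln2=O(1/n)$, with $\Psi$ the digamma function. For $l=1,2$, the joint density of order statistics gives

$$\frac1nE\sum_{i=1}^{n-l}\phi(U_i,U_{i+l})=E\int_0^{1-B}\phi(s,s+B)\,ds,\qquad B\sim\mathrm{Beta}(l,n-l). \tag{3.4}$$

Take $l=1$ and $\phi=Y^21\{|Y|>M\}$, and let $M\to\infty$. Lemma 1 shows that $E\max_jY_j^2=o(n)$. So $Z_1$ and $Z_n$ contribute $o(n^{-1/2})$ to the bias.

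If $d_{i-1}<d_i$, then $Z_i=Y_{i-1}-\ln_+(D_{i-1}/D_i)$, and the opposite case is symmetric. Given $U_{i-1}=s$ and $U_{i+1}=s+p$, the point $U_i$ is uniform between them. The conditional mean of $Z_i$ is therefore

$$\int_0^{1/2}\big[Y(s,s+\tau p)+Y(s+p-\tau p,s+p)\big]d\tau-J(s,s+p).$$

By (3.3), the integral of either $Y$-term over $s\in(0,1-p)$ differs from $H(f)+S(\tau p)$ by at most $\varepsilon(p)$. Thus (3.4) yields

$$EH_n-H(f)=E\Lambda(B_n)+o(n^{-1/2}),\qquad \Lambda(p)=2\int_0^{1/2}S(\tau p)\,d\tau-R(p), \tag{3.5}$$

where $B_n\sim\mathrm{Beta}(2,n-2)$.

**Sufficiency.** Since $0\le R\le3S$ and $EB_n=2/n$, both sufficiency statements follow from (3.5).

**A weighted inequality.** For $a\in[0,1/2]$, small $\delta>0$ and $p_0>0$, define

$$w(p)=\frac{(p/p_0)^{-a}}{\cosh(\delta\ln(p/p_0))},\qquad\langle\phi\rangle=\int_0^\infty\phi(p)w(p)\frac{dp}p .$$

Then

$$e^{-\delta|\ln y|}\le\frac{y^aw(py)}{w(p)}\le e^{\delta|\ln y|}. \tag{3.6}$$

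In particular, $\langle S(\tau\,\cdot)\rangle\ge\tau^{a+\delta}\langle S\rangle$ for $\tau\le1$. We write $\eta$ for quantities that depend only on $a$ and $\delta$ and tend to zero with $\delta$.

Call a function $f\ge0$ *flat at infinity* if $f\ln f$ is locally integrable and $f$ equals a positive constant outside a bounded interval. A primitive $F$ of such a function maps $\mathbb R$ onto $\mathbb R$. Define $Q,G,J$ as before, and define $S,R$ by integration over all $s\in\mathbb R$.

**Lemma 3.** *Let $a\in[0,1/2]$ and let $f$ be flat at infinity. Suppose that $S$ is bounded and that $S(p)=O(p^{a'})$ as $p\to0$ for every $a'<a$. Then*

$$\langle R\rangle\le(0.999+\eta)\,\frac{2^{-a}}{1+a}\,\langle S\rangle .$$

The proof is in Section 4. The constant matters because $2^{-a}/(1+a)=2\int_0^{1/2}\tau^ad\tau$ is the factor contributed by the positive term of $\Lambda$.

**Reduction to Lemma 3.** Return to the probability density $f$. Let $a$ be the supremum of those $a'\in[0,1/2]$ for which $S(p)=O(p^{a'})$. Then $\langle S\rangle<\infty$.

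For $j\in\mathbb Z$ put $t_j=(1+2^{-j})^{-1}$ and $L_j=[t_{j-1},t_{j+2}]$. By (A1), the mean of $|g|$ on $L_j$ is $o(2^{|j|/2})$ as $|j|\to\infty$. By (A2) and the monotonicity of $Q$, so is $\sup_{L_j}\ln(1+|Q|)$.

Apply the weak type maximal inequality to the measures $|g|\,du$ and $dQ$ on $L_j$, and recall that $Y\ge\bar g$. We obtain points $u_j\in(t_j,t_{j+1})$ and numbers $M_j=o(2^{|j|/2})$ such that $|Y|,|\bar g|\le M_j$ for every subinterval of $L_j$ containing $u_j$. Note that

$$\sum_j(M_j+M_{j+1})\min(p,2^{-|j|})\le\varepsilon(p).$$

Let $f_j$ equal $f$ on $[Q(u_j),Q(u_{j+1})]$, and let it equal the mean of $f$ over this interval elsewhere. It is flat at infinity. Denote its associated functions by $G_j,S_j,R_j$. For an interval $(s,s+p)$ there are three cases.

- It contains neither $u_j$ nor $u_{j+1}$. Then $G_j=G$ if it lies between them, and $G_j=0$ otherwise.
- It contains exactly one of them. Then $G_j\le2(M_j+M_{j+1})$, and such $s$ have measure at most $C\min(p,2^{-|j|})$.
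- It contains both. Then $G_j=(u_{j+1}-u_j)G(u_j,u_{j+1})/p$, and such $s$ have measure at most $p$.

It follows that $\sum_jS_j\le S+\varepsilon$. In particular, Lemma 3 applies to each $f_j$.

Next consider, for the original density, an interval $(s,s+p)$ containing some $u_j$. Either it lies in $L_j$, and then $J\le6M_j$, or it lies within distance $Cp$ of $0$ or $1$. Using (3.3) in the second case, we get $R\le\sum_jR_j+\varepsilon$.

Sum the inequalities of Lemma 3 over $j$, and apply (3.6) to the positive term of $\Lambda$. This gives

$$\langle\Lambda\rangle\ge\Big(0.001\,\frac{2^{-a}}{1+a}-\eta\Big)\langle S\rangle-\langle\varepsilon\rangle. \tag{3.7}$$

**Necessity.** Suppose that the bias is $O(n^{-1/2})$. By (3.5), so is $E\Lambda(B_n)$. The density of $B_n$ is $(n-1)(n-2)p(1-p)^{n-3}$. Summing it over $n\ge3$ with weights $e^{-\lambda}\lambda^{n-1}/(n-1)!$ gives $\lambda^2pe^{-\lambda p}$. Since $\Lambda$ is bounded,

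$$\int_0^\infty\Lambda(p)\lambda^2pe^{-\lambda p}dp\le\varepsilon_1(1/\lambda),\qquad\lambda>0,$$

where $\varepsilon_1\ge0$ is bounded and $\varepsilon_1(p)=O(\sqrt p)$. If the bias is $o(n^{-1/2})$, we may take $\varepsilon_1(p)=o(\sqrt p)$.

Integrate this inequality against $w(1/\lambda)\,d\lambda/\lambda$. By (3.6),

$$\int_0^\infty w(p/y)\,ye^{-y}dy=(\Gamma(2+a)+O(\delta))\,w(p),$$

and $\langle|\Lambda|\rangle\le C\langle S\rangle$. Hence $\langle\Lambda\rangle\le\eta\langle S\rangle+\langle\varepsilon_1\rangle$.

Compare this with (3.7) and fix $\delta$ small enough. We get $\langle S\rangle\le C\langle\varepsilon+\varepsilon_1\rangle$, with $C$ independent of $p_0$. By (3.2), for $p_0\le1/4$,

$$S(p_0)\le C\int_0^\infty\frac{(\varepsilon+\varepsilon_1)(p_0y)}{y^a\cosh(\delta\ln y)}\,\frac{dy}y. \tag{3.8}$$

If $a<1/2$, take $\delta<1/2-a$. Then $(\varepsilon+\varepsilon_1)(p)\le Cp^{a+\delta/2}$, and (3.8) gives $S(p)=O(p^{a+\delta/2})$. This contradicts the definition of $a$. Hence $a=1/2$, and (3.8) gives (A3). The little-$o$ statement follows from (3.8) by dominated convergence. ∎

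## 4. Proof of Lemma 3

By (3.1),

$$S_\tau(p):=\int k_\tau(s,s+p)\,ds=S(p)-\tau S(\tau p)-(1-\tau)S((1-\tau)p).$$

Put $c_a(\tau)=1-\tau^{1+a}-(1-\tau)^{1+a}$. Then (3.6) gives

$$\langle S_\tau\rangle\le c_{a+\delta}(\tau)\langle S\rangle. \tag{4.1}$$

If $a=0$, Lemma 2 and the Cauchy–Schwarz inequality yield $\langle R\rangle\le3(1-2^{-\delta})^{1/2}\langle S\rangle$, which suffices. From now on let $a>0$, $\delta<a/2$, and

$$b=a/2,\qquad\nu=2(1-a)\,2^{b-1/4}.$$

Fix a Lebesgue point $x$ with $f(x)>0$ and $x=Q(u)$, where $u=F(x)$. Almost every point for the measure $f\,dx$ is of this kind. For $r\ne0$ let $y(r)=(F(x+r)-F(x))/r$. When $y(r)\le y(r')$, define

$$e_x(r,r')=e_x(r',r)=2\iint_{y(r)<z<z'<y(r')}\sqrt{w(|r|z)\,w(|r'|z')}\;\frac{dz\,dz'}{zz'}.$$

Introduce four functions of $x$:

$$I_0=\int_0^\infty e_x(r,-r)\frac{dr}r,\qquad I_1=\int_{\mathbb R}e_x(r,2r)\frac{dr}{|r|},$$

$$I_2=\iint_{r'<0<r}\frac{e_x(r,r')}{(r-r')^2}\,dr\,dr',\qquad I_3=\iint_{r'/r>1}\frac{e_x(r,r')}{(r-r')^2}\,dr\,dr'.$$

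We shall bound the integrals of $I_2,I_3$ by $\langle S\rangle$, and $\langle R\rangle$ by the integrals of $I_0,I_1$. A Fourier argument then compares the two pairs.

**Estimation of $I_2$ and $I_3$.** Substitute $p=|r|z$ and $p'=|r'|z'$, and integrate first in $r,r'$. Let $D,D'$ be the distances from $x$ that enclose the masses $p,p'$, on the sides given by the signs of $r,r'$. Up to null sets, the region of integration is the triangle

$$|r|<D,\qquad|r'|>D',\qquad|r'|/p'<|r|/p,$$

or the triangle with all three inequalities reversed. By elementary integration, the integral of $(r-r')^{-2}$ over this region equals

- $k(\tau,\theta)$ with $\tau=p/(p+p')$ and $\theta=D/(D+D')$, in the case of $I_2$;
- $k(\tau,\theta)/(1-\tau)$ with $\tau=p/p'<1$ and $\theta=D/D'$, for each of the two sides in $I_3$.

Integrating with respect to $f(x)dx=du$, we obtain

$$\int fI_2=2\int_0^1\!\!\int_0^\infty\frac{S_\tau(p)\sqrt{w(\tau p)w((1-\tau)p)}}{\tau(1-\tau)}\frac{dp}p\,d\tau,$$

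$$\int fI_3=4\int_0^1\!\!\int_0^\infty\frac{S_\tau(p)\sqrt{w(\tau p)w(p)}}{\tau(1-\tau)}\frac{dp}p\,d\tau. \tag{4.2}$$

By (3.6) and (4.1), $\int fI_j\le2(1+\eta)C_j(a)\langle S\rangle$ for $j=2,3$, where

$$C_2(a)=\int_0^1\frac{c_a(\tau)\,d\tau}{(\tau(1-\tau))^{1+b}}=2\int_0^1\frac{\tau^{-b}-\tau^b}{(1-\tau)^{1+b}}d\tau,$$

$$C_3(a)=2\int_0^1\frac{c_a(\tau)\,d\tau}{\tau^{1+b}(1-\tau)}=2\int_0^1\frac{\tau^{-b}-\tau^b}{1-\tau}d\tau+2\int_0^1\frac{1-(1-\tau)^a}{\tau^{1+b}}d\tau .$$

At $a=1/2$ the three terms on the right are, respectively,

$$2\sqrt2\,\pi-\frac{8\Gamma(3/4)^2}{\sqrt\pi}<2.109,\qquad8-2\pi<1.717,\qquad\frac{4\sqrt\pi\,\Gamma(3/4)}{\Gamma(5/4)}-8<1.586 .$$

The first two terms, divided by $a$, increase with $a$, and the third itself increases. Hence

$$0.318\,C_2+0.2\,C_3\le2.029a+0.3172\le1.332(a+\tfrac12).$$

Moreover, $\nu(a+\frac12)(1+a)=(1-a^2)(1+2a)2^{b-1/4}$ increases on $[0,\frac12]$, because its logarithmic derivative is at least $-\frac43+1+\frac12\ln2>0$. Its value at $a=\frac12$ is $\frac32$. Therefore

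$$\frac\nu4\int f\,(0.318\,I_2+0.2\,I_3)\le\frac{0.999+\eta}{1+a}\langle S\rangle. \tag{4.3}$$

**Estimation of $\langle R\rangle$.** For $r>0$ let $m_+$ and $m_-$ be the masses of $[x,x+r]$ and $[x-r,x]$. Put $m=m_++m_-$ and $\omega=(m_+-m_-)/m$.

In the definition of $J$, write $|\ln(D/D')|$ as the integral of $dr/r$ between the two adjacent lengths $D,D'$. Fubini's theorem gives

$$\langle R\rangle=\int f(x)\int_0^\infty v(x,r)\frac{dr}r\,dx,\qquad v=\iint_{\min m_\pm<p'<p<\max m_\pm}\frac{w(p+p')}{(p+p')^2}\,dp\,dp'. \tag{4.4}$$

We claim that, with $P(\omega)=\omega^2/3+2\omega^4/15$,

$$v\le(1+\eta)\Big[\frac{2^{-a}}{12}\,e_x(r,-r)+\frac12w(m)P(\omega)\Big]. \tag{4.5}$$

First take the pure power $w(p)=p^{-a}$. Then $v=\frac12m^{-a}V(\omega)$ and $e_x(r,-r)=2^{a+2}m^{-a}W(\omega)$, where

$$V=\frac{(1+\omega)^{-a}+(1-\omega)^{-a}-2}{a(1+a)},\qquad W=\frac{((1-\omega)^{-b}-(1+\omega)^{-b})^2}{a^2}.$$

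The coefficients of $\omega^{2k}$ in these functions satisfy

$$V_k=\frac2{(2k)!}\prod_{j=2}^{2k-1}(a+j),\qquad\frac{W_k}{V_k}=1+\frac1a\Big(1-\prod_{j=1}^{k-1}\frac{2j+1}{2j+1+a}\Big).$$

The ratio increases with $k$. It is nonincreasing in $a$, since the last product is convex in $a$. At $a=\frac12$ its first four values are $1,\frac97,\frac{111}{77},\frac{17}{11}$.

So the first three coefficients of $V-\frac23W$ are at most $\frac13,\frac5{48},\frac3{128}$, and the rest are negative. Thus $V\le\frac23W+P$, which is (4.5) with $\eta=0$. Since $V/W\to a/(1+a)<\frac23$ as $|\omega|\to1$, the term $P$ can be dropped when $|\omega|$ exceeds some $\omega_0(a)<1$.

For the actual weight, replace $w$ by the multiple of $p^{-a}$ that agrees with it at $\min m_\pm$. This changes $v$ and $e_x(r,-r)$ by factors tending to one with $\delta$, uniformly in $\omega$. To see this, rescale so that $\min m_\pm=1$. If $\max m_\pm\le2$, use (3.6) directly. Otherwise both integrals are bounded below, and dominated convergence on $(1,\infty)^2$ applies. For $|\omega|\le\omega_0$ the value $w(m)$ also changes by such a factor. This proves (4.5).

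Next we transfer the term containing $P$ from the centre $x$ to the endpoints $x\pm r$. Put

$$P_1(\omega)=\int_0^\omega P,\qquad a_m=-\frac{mw'(m)}{w(m)}\in[a-\delta,a+\delta],$$

$$K(\omega)=(1-\omega)P(\omega)+(1-a_m)P_1(\omega).$$

For fixed $r$, almost everywhere on $\{m>0\}$,

$$\frac d{dx}\big[m\,w(m)P_1(\omega)\big]=w(m)\big[K(\omega)f(x+r)+K(-\omega)f(x-r)-2P(\omega)f(x)\big]. \tag{4.6}$$

The bracket on the left vanishes for large $|x|$ and tends to zero with $m$. Each term on the right is integrable. Indeed, $w(m)\le Cm^{-a}$ with $a<1$, and locally $m$ is at least the mass between the point at which $f$ is evaluated and a fixed point. So the right side integrates to zero over $\{m>0\}$.

To bound $K$, first let $\omega\le0$. Then

$$3K\le\omega^2(1+|\omega|)(1+0.4\,\omega^2)\le\ln^2(1+\omega).$$

Since $w$ decreases,

$$e_{x+r}(-r,-2r)\ge(1-\eta)2^bw(m)\ln^2(1+\omega).$$

Now let $\omega\ge0$. Since $2(1-a)\ge1$,

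$$3K\le(1+\eta)\,2(1-a)\,\omega^2\big(1-\tfrac56\omega+0.4\,\omega^2-0.36\,\omega^3\big).$$

On $[0,1]$ we have

$$1-\tfrac56\omega+0.4\,\omega^2-0.36\,\omega^3\le1.019-0.75\,\omega\le1.135\,(1+\omega/2)^{-5/2}.$$

In the first inequality, the difference is smallest at $\omega=(0.8+\sqrt{0.28})/2.16$, where it exceeds $0.002$. The second follows from convexity and the tangent at $\omega=0.4$. On the other hand, by (3.6) and Jensen's inequality,

$$e_{x+r}(-r,-2r)\ge(1-\eta)2^bw(m)\Big(\int_1^{1+\omega}z^{-1-b}dz\Big)^2\ge(1-\eta)2^bw(m)\,\omega^2(1+\omega/2)^{-5/2}.$$

As $1.135\cdot2^{1/4}<1.35$, for both signs of $\omega$ we obtain

$$w(m)K(\omega)\le(1+\eta)\,0.45\,\nu\,2^{-a}e_{x+r}(-r,-2r).$$

By reflection, the same bound holds for $K(-\omega)$ with $e_{x-r}(r,2r)$ on the right. Combining these bounds with (4.4)–(4.6), we find

$$\langle R\rangle\le(1+\eta)\frac{2^{-a}}4\int f\,\big(\tfrac13I_0+0.45\,\nu I_1\big). \tag{4.7}$$

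**Comparison of the four integrals.** In view of (4.3) and (4.7), it remains to show that for $f\,dx$-almost every $x$,

$$\mathcal I:=\nu(0.318\,I_2+0.2\,I_3-0.45\,I_1)-\tfrac13I_0\ge0 .$$

Define

$$\alpha_r(z)=\int_{f(x)}^z\sqrt{w(|r|z')}\,\frac{dz'}{z'},\qquad A(r)=\alpha_r(y(r)),\qquad A_\pm(\rho)=A(\pm e^\rho).$$

We first check that $A_\pm\in L_2(\mathbb R)$ for almost every $x$. Let $a'=a-\delta$, so that $w(p)\le Cp^{-a'}$. Put $\phi(\rho)=y(\pm e^\rho)^{-a'/2}-f(x)^{-a'/2}$. Then $|A_\pm|\le Ce^{-a'\rho/2}|\phi|$, and $\phi(\rho)\to0$ as $\rho\to-\infty$.

Formula (4.2) also holds for the weight $p^{-a'}$, and it is then finite by the assumption on $S$. Hence, for almost every $x$,

$$\iint_{|\rho-\rho'|\le2}e^{-a'\rho}(\phi(\rho)-\phi(\rho'))^2d\rho\,d\rho'<\infty.$$

Let $\phi_j$ be the mean of $\phi$ on $[j,j+1]$. The sequence $e^{-a'j/2}(\phi_j-\phi_{j-1})$ is square summable. So is $e^{-a'j/2}\phi_j$, which is its convolution with a summable geometric sequence. The double integral also controls $\phi-\phi_j$ on $[j,j+1]$. Thus $A_\pm\in L_2$.

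Integration by parts gives, with $t=\ln|r'/r|$,

$$e_x(r,r')=(A(r)-A(r'))^2+\Pi(r,t)+\Pi(r',-t), \tag{4.8}$$

where

$$\Pi(r,t)=2\int_{f(x)}^{y(r)}(\alpha_{re^t}-\alpha_r)\,d\alpha_r .$$

The sum $\Pi(r,t)+\Pi(r,-t)$ equals $A(r)^2$ times a weighted average, over $p$, of

$$\frac{\sqrt{w(pe^t)}+\sqrt{w(pe^{-t})}}{\sqrt{w(p)}}-2=2\cosh bt-2+O(\delta)\,t^2e^{|t|/2}. \tag{4.9}$$

The estimate in (4.9) is uniform in $p$ and follows by differentiating twice in $t$.

In logarithmic coordinates the kernels of $I_2$ and $I_3$ are $1/(4\cosh^2(t/2))$ and $1/(4\sinh^2(t/2))$. We use the classical integrals

$$\int_{\mathbb R}\frac{\cos\xi t}{4\cosh^2(t/2)}dt=\frac{\pi\xi}{\sinh\pi\xi},\qquad\int_0^\infty\frac{2-2\cos\xi t}{4\sinh^2(t/2)}dt=\pi\xi\coth\pi\xi-1, \tag{4.10}$$

for real $\xi$ and for $\xi=ib$. Put $\kappa=(\ln2)/\pi$ and

$$\Phi_\pm(z)=0.2(z\coth z-1)+0.318\Big(1\pm\frac z{\sinh z}\Big)-0.9(1-\cos\kappa z).$$

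Let $A_o=(A_+-A_-)/2$ and $A_e=(A_++A_-)/2$. Insert (4.8) into the four integrals; in $I_3$, first exclude small $|t|$ and then pass to the limit. Plancherel's theorem, (4.9) and (4.10) give

$$\frac{\mathcal I}2\ge\int\Big\{\big[\nu(\Phi_+(\pi\xi)+\mu)-\tfrac23\big]|\hat A_o(\xi)|^2+\nu\big[\Phi_-(\pi\xi)+\mu\big]|\hat A_e(\xi)|^2\Big\}d\xi. \tag{4.11}$$

Here the Fourier transform is unitary, and

$$\mu=0.2(1-\pi b\cot\pi b)+0.318\Big(\frac{\pi b}{\sin\pi b}-1\Big)-0.9(\cosh\kappa\pi b-1)-C\delta .$$

The power series of these functions show that, for small $\delta$,

$$\mu\ge(\pi b)^2\Big(\frac{0.2}3+\frac{0.318}6-0.452\,\kappa^2\Big)-C\delta\ge0.24\,a^2 .$$

We claim that the even function $\Phi_+$ is at least $0.608$. Its values, rounded down, are

| $z$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\Phi_+(z)$ | 0.636 | 0.629 | 0.622 | 0.626 | 0.636 | 0.645 |

By (4.10), the second derivatives of $z\coth z$ and $z/\sinh z$ are largest in modulus at zero, where these moduli are $2/3$ and $1/3$. Up to an additive constant,

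$$\Phi_+(z)=0.2\,z\coth(z/2)+0.118\,z/\sinh z+0.9\cos\kappa z.$$

Hence $\Phi_+''\le0.106$ on $[0,5]$, and there $\Phi_+\ge0.622-0.106/8>0.608$. For $z\ge5$,

$$\Phi_+(z)\ge0.2(z-1)+0.318-0.9(1-\cos\kappa z).$$

The right side increases, because $0.9\kappa<0.2$, and it exceeds $0.62$ at $z=5$. The claim follows.

Next, $\Phi_-\ge0$. For $|z|\ge1$ we have $\Phi_-\ge0.608-0.636/\sinh1>0$. For $|z|\le1$, use $z\coth z-1\ge0.3z^2$ and $0.45\kappa^2<0.06$.

Finally, put $d=1-2a\in[0,1)$. Then $\nu=(1+d)2^{-d/4}\ge1+0.6d$ and $0.24a^2\ge0.06-0.12d$. Therefore

$$\nu(\Phi_++\mu)\ge(1+0.6d)(0.668-0.12d)\ge0.668>\tfrac23 .$$

Both brackets in (4.11) are nonnegative, so $\mathcal I\ge0$. ∎

## 5. Proof of Theorem 2

In the notation of Section 3,

$$H_n=H_n^0+\frac1n\sum_ig(U_i)+\frac{W_n}n,\qquad W_n=\sum_i(Z_i-g(U_i)). \tag{5.1}$$

**Estimation of $W_n$.** Suppose that the assumptions of Lemma 1 hold with exponent $q$. By that lemma, (3.4) and the continuity of translations in $L_q$,

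$$\frac1nE\sum_j\big(|Y_j-g(U_j)|^q+|g(U_{j+1})-g(U_j)|^q\big)\to0 .$$

Let $W'$ be the analogue of $W_n$ for the sample $X_2,\dots,X_n$. Deleting the observation of rank $i$ removes the term $Z_i-g(U_i)$ and changes only $Z_{i-1}$ and $Z_{i+1}$. The old and new values of these $Z$'s lie between the least and the greatest of those $Y_{i-2},\dots,Y_{i+1}$ that are defined. The rank of $X_1$ is uniform and independent of the order statistics. Hence

$$E|W_n-W'|^q\to0. \tag{5.2}$$

For $q=2$, the Efron–Stein inequality gives $\operatorname{Var}W_n\le nE(W_n-W')^2=o(n)$.

**Sufficiency.** Represent the uniform spacings as $\zeta_j/(\zeta_0+\dots+\zeta_n)$, with independent standard exponential $\zeta_j$. Uniformly in $i$, with a remainder measured in $L_2$,

$$U_i-\frac in=\frac1n\sum_{j=1}^n(\zeta_j-1)\Big(1\{j\le i\}-\frac in\Big)+O(1/n).$$

Let $h\in C^2[0,1]$ with $\int h=0$, and put $\phi_i=\ln(2\gamma\min(\zeta_{i-1},\zeta_i))$. Taylor's formula gives, again in $L_2$,

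$$H_n^0+\frac1n\sum_ih(U_i)=\frac1n\sum_{i=1}^n\big[\phi_i-(\zeta_i-1)(1+h(i/n))\big]+O(1/n). \tag{5.3}$$

The summands are centred and 1-dependent, with bounded fourth moments. We have $\operatorname{Var}\phi_1=\pi^2/6$ and $\operatorname{Cov}(\phi_1,\zeta_0+\zeta_1)=1$. Also,

$$\operatorname{Cov}(\phi_1,\phi_2)=\int_0^\infty\!\!\int_0^\infty\big(e^{-s-t-\max(s,t)}-e^{-2s-2t}\big)\frac{ds\,dt}{st}=2\int_0^1\ln\frac{2+2y}{2+y}\frac{dy}y .$$

So $n$ times the variance of (5.3) tends to $\chi+\int h^2$. Asymptotic normality follows from the central limit theorem for 1-dependent arrays with bounded fourth moments and positive limiting variance (Berk (1973)).

Replacing $h$ by $g-H(f)$ changes $\sqrt n$ times (5.3) by a centred variable of $L_2$-norm $\|g-H(f)-h\|_2$. This can be made arbitrarily small. With (5.1), both limit statements follow.

**Necessity.** Let $n\operatorname{Var}H_n=O(1)$. For $n\ge3$ and fixed $X_2,\dots,X_n$, we have $H_n=n^{-1}\ln|X_1|+O(1)$ as $|X_1|\to\infty$. So $EH_n^2<\infty$ implies (A2). Together with (A0), this gives (5.2) for $q=1$.

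Let $h$ be bounded with $\int h=0$. By symmetry,

$$|\operatorname{Cov}(nH_n,h(F(X_1)))|=\Big|\operatorname{Cov}\Big(H_n,\sum_ih(U_i)\Big)\Big|\le C\|h\|_2 .$$

The same bound holds for $H_n^0$, by (5.3). Since $W'$ is independent of $X_1$, (5.2) gives $\operatorname{Cov}(W_n,h(F(X_1)))\to0$. Now (5.1) yields $|\int gh|\le C\|h\|_2$ for all such $h$. Hence $g\in L_2$, which is (A1). ∎

## 6. Proofs of the Propositions

**Proof of Proposition 1.** By the Corollary we may assume (A1). The tails of $f$ are monotone, so $f(x)\le C/|x|$ for large $|x|$, and (A2) follows.

Consider the contributions to $S(p)$. Intervals containing a break point contribute $o(\sqrt p)$, by (3.3). Within a monotone piece, $G(s,s+p)\le|g(s+p)-g(s)|$. The integral of this bound telescopes and is also $o(\sqrt p)$.

On a piece of the second kind, $G(s,s+p)$ lies between constant multiples of

$$p^{-2}\iint_{[Q(s),Q(s+p)]^2}(f(x)-f(y))^2dx\,dy .$$

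Denote the left side of (2.1) by $N(h)$. Integration in $s$ shows that the piece contributes between $cN(cp)/p-Cp$ and $CN(Cp)/p$. So (A3) is equivalent to (2.1). ∎

**Proof of Proposition 2.** Condition (1.3) is equivalent to $P(f(X)\le t)=O(t)$. Put $N=n-1$ and $m=m(x,r)=\int_{x-r}^{x+r}f$, and let $V$ be the total variation of $f$. Then

$$\int|m-2rf|\,dx\le Vr^2,\qquad 0\le e^{-Nm}-(1-m)^N\le m\le Cr.$$

Considering separately the cases $m\ge rf$ and $m<rf$, we also find

$$f\,|e^{-Nm}-e^{-2Nrf}|\le|m-2rf|/r .$$

For a positive variable $T$, we have $E\ln\min(T,h)=\ln h-\int_0^hP(T\le r)\,dr/r$. Apply this with $h=n^{-1/2}$ to $\rho_1$ and to $\zeta/(2Nf(X))$, where $\zeta$ is an independent standard exponential variable. The bias of the truncated estimator is then

$$-E\ln_+\frac\zeta{b_nf(X)}+O(n^{-1/2})=-\int_0^\infty P(b_nf(X)\le y)\frac{e^{-y}}y\,dy+O(n^{-1/2}),$$

where $b_n=2N/\sqrt n$. This is $O(n^{-1/2})$ exactly when (1.3) holds.

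Now assume (1.3). Let $\rho\le\rho'$ be the truncated distances from $X_1$ to its first and second neighbours. A point is the nearest neighbour of at most two others. So the Efron–Stein inequality bounds the variance by

$$\frac3nE\big[\ln^2(n\rho)+\ln^2(\rho'/\rho)\big].$$

Since $f$ is bounded, $P(n\rho<t)\le Ct$. For $1<t<\sqrt n$ and $r=t/n$,

$$P(n\rho'>t)\le P(m(X,r)<rf(X))+P(f(X)\le t^{-1/2})+P(\mathrm{Bin}(N,\sqrt t/n)\le1).$$

The first term is at most $Vr\le V/t$, and the others are $O(t^{-1/2})$. For $t\ge\sqrt n$ the left side is zero. Hence the expectation above is bounded. ∎

**Proof of Proposition 3.** Fix a nonzero $\psi\in C^\infty$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Start from the Gaussian density $f_0$ and $n_0=1$. All the densities below are uniformly within $1/10$ of $f_0$, and so lie between $0.14$ and $0.5$ on $[0,1]$.

Given $f_{j-1}$, consider

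$$f_{\mathbf s}(x)=f_{j-1}(x)+\epsilon\sum_{k=0}^{K-1}s_k\psi(Kx-k),\qquad\epsilon^2=\frac M{\sqrt n},\quad K=\lceil\beta n\rceil,\quad s_k=\pm1 .$$

Mix the laws of the sample over uniform random signs. With $c_k=\int\psi^2(Kx-k)/f_{j-1}(x)\,dx\le10/K$, the likelihood ratio of the mixture with respect to $f_{j-1}$ has second moment

$$E_{\mathbf s,\mathbf s'}\Big(1+\epsilon^2\sum_ks_ks_k'c_k\Big)^n\le\prod_k\cosh(n\epsilon^2c_k)\le e^{50M^2/\beta}.$$

Let $O_n=-n^{-1}\sum_i\ln f_{j-1}(X_i)$. For fixed $M$ and $\beta$, efficiency at $f_{j-1}$ and the Cauchy–Schwarz inequality show that $\sqrt n(T_n-O_n)\to0$ in probability under the mixture.

Under $f_{\mathbf s}$, the variance of $O_n$ is at most $C/n$, and

$$EO_n-H(f_{\mathbf s})=\int f_{\mathbf s}\ln(f_{\mathbf s}/f_{j-1})\ge cM/\sqrt n .$$

Here $c$ and $C$ depend only on $\psi$. Choose $M$ large, then $\beta$ with $(M^2\beta)^{1/4}<2^{-j}$, and then $n=n_j>n_{j-1}$ large. We can thus ensure that $\epsilon K^{1/4}\le2^{-j}$ and $\epsilon\le2^{-j}/(10n_{j-1})$, and that some $f_j=f_{\mathbf s}$ satisfies

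$$P_{f_j}\big(\sqrt{n_j}\,(T_{n_j}-H(f_j))>j+1\big)\ge3/4 .$$

The $f_j$ converge to a density $f$ with $\|f-f_j\|_\infty\le1/(10n_j)$, and the same bound holds for $|H(f)-H(f_j)|$. Therefore

$$P_f\big(\sqrt{n_j}\,(T_{n_j}-H(f))>j\big)\ge1/2\qquad\text{for all }j.$$

Each difference $f_j-f_{j-1}$ is smooth and has modulus of continuity at most $C2^{-j}h^{1/4}$. So the modulus of continuity of $f$ is $o(h^{1/4})$. The proof of Proposition 1 then gives $S(p)=o(\sqrt p)$. Conditions (A1) and (A2) hold because the tails are Gaussian. ∎

## 7. Conclusion

For densities on the line satisfying (A0), conditions (A1)–(A3) describe exactly where the Kozachenko–Leonenko estimator is $\sqrt n$-consistent in mean square. The results concern a fixed density and the first nearest neighbour. The proof of Lemma 3 uses the order structure of the line, and we leave the corresponding question in higher dimensions open.
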